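# Block-Angular Convex Optimization in $O(\sqrt m\,\log^3(m/\varepsilon))$ Fork–Join Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic fork–join method for convex block-angular problems with compact blocks and $m$ coupling constraints. It reaches accuracy $\varepsilon$, measured relative to a bound on the data, in $O(\sqrt m\,\log^3(m/\varepsilon))$ rounds. This bound is independent of the number of blocks, their size and their conditioning. In each round every block sends $O(m^2)$ numbers of $O(\log(m/\varepsilon))$ bits, and coordination consists of adding them. The main tool is a smoothing of convex functions by a Monge–Ampère flow, which satisfies a dimension-free third-derivative inequality that is preserved under summation. The result concerns rounds and communication only: the work inside a block is unrestricted, and we have no polynomial bound for it.

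## 1 Introduction

De Leone, Meyer and Kontogiorgis [5] solve block-angular problems by a *fork–join* protocol. Each processor works on its own block, and the processors then exchange sums of their results. They prefer such simple coordination because a master problem can become a serial bottleneck. Their experiments, however, suggest that aggregation loses effectiveness as blocks are added. This raises a basic question. If coordination is limited to sums, how many rounds does an accurate solution require, and must that number grow with the number of blocks?

Let there be $K$ blocks and $m$ coupling constraints. Two classical approaches give round counts that are logarithmic in the accuracy $\varepsilon$. Up to logarithmic factors, a cutting plane method on the dual [16] takes $m$ rounds. An interior point method in which each block supplies its own universal barrier [15] takes $\sqrt{Km}$ rounds, because barrier parameters add. For $K\ge m$ the second bound is no better than the first.

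Lee and Sidford [14] avoid the addition of barrier parameters for explicitly given linear programs, by reweighting the individual inequalities. Their construction does not cover general convex blocks. See [6] for communication bounds based on interior point and cutting plane methods. Other approaches pay a power of $1/\varepsilon$. These include price-directive decomposition [7], its recent accelerations [4], and the parallel method of Bubeck et al. [1], which takes about $m^{1/3}\varepsilon^{-2/3}$ rounds.

We show that $O(\sqrt m\log^3(m/\varepsilon))$ rounds suffice for every $K$, if local computation is unrestricted. To our knowledge, no published bound for general convex blocks is sublinear in $m$, polylogarithmic in $1/\varepsilon$ and independent of $K$. The method is not an alternating direction method. Like those of [5], it coordinates by sums and changes its metric from one iteration to the next.

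Each block replaces its dual function by a smoothed function $\varphi$ whose Hessian $G$ satisfies, in a common metric,
$$D^3\varphi[v,Z]^2\le C\,(v^TGv)\,\operatorname{tr}(ZGZ)\tag{1}$$
for all vectors $v$ and symmetric matrices $Z$. The constant $C$ is absolute. Inequality (1) resembles strong self-concordance [12]. The difference is that both sides have the same degree of homogeneity in $\varphi$, so (1) passes to any sum or average with the same constant. This is what removes $K$.

Two ingredients come from earlier work. Lemma 3.3 is a parabolic form of Calabi's third-derivative estimate [2], in the tensor version of Klartag and Kolesnikov [8]. We prove it by differentiating along a diffusion, in the manner of [9]. The iteration of section 4 is a gradient method for the Gaussian variational objective studied in [3, 13]. The new parts are the flow with increasing temperature, inequality (1), and their use in path following.

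Section 2 defines the problem and states the main theorem. Section 3 constructs the smoothing. Section 4 derives the coordination method and proves its convergence, and section 5 applies it to the block-angular problem.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. The symbol $\preceq$ is the semidefinite order, and $\operatorname{sym}X=(X+X^T)/2$. We put $G[v]=v^TGv$ and $D^3\varphi[v,Z]=\sum\varphi_{ijk}v_iZ_{jk}$. The vector $\xi$ is standard Gaussian in $\mathbb R^m$. Constants in $O(\cdot)$ are absolute.

## 2 The convex block-angular (CBA) problem

The problem (**CBA**) is
$$\min\ \sum_{i=1}^K f_{[i]}(x_{[i]})\quad\text{subject to}\quad \sum_{i=1}^K D_{[i]}x_{[i]}\le d,\qquad x_{[i]}\in\mathcal B_{[i]},\ \ i=1,\dots,K,$$
with $d\in\mathbb R^m$. Each $\mathcal B_{[i]}$ is compact and convex, and each $f_{[i]}$ is convex and continuous on it. We assume that the problem is feasible, and denote its optimal value by $f^*$. We also assume that a number $M>0$ is known with
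$$|f_{[i]}|\le M\ \text{ and }\ \|D_{[i]}x_{[i]}\|\le M\ \text{ on }\mathcal B_{[i]},\qquad \|d\|\le KM.\tag{2}$$
No constraint qualification is needed, and the entries of $D_{[i]}$ may have either sign.

Processor $i$ holds the data of block $i$. All processors know $m,K,M,d$ and $\varepsilon$. In one *round*, each processor computes a list of fixed-point numbers, and every processor receives the sum of the $K$ lists. Local computation is not charged.

**Theorem 2.1 (Number of rounds)** *Under these assumptions, for every $0<\varepsilon\le1/2$ there is a deterministic protocol of*
$$O\big(\sqrt m\,\log^3(m/\varepsilon)\big)$$
*rounds, after which each processor $i$ holds a point $\bar x_{[i]}\in\mathcal B_{[i]}$ such that*
$$\sum_i f_{[i]}(\bar x_{[i]})\le f^*+\varepsilon KM,\qquad \Big\|\Big(\sum_iD_{[i]}\bar x_{[i]}-d\Big)_+\Big\|\le\varepsilon KM.$$
*In each round a processor sends $m(m+3)/2$ numbers of $O(\log(m/\varepsilon))$ bits.*

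For an absolute tolerance $\varepsilon'\le KM/2$, the count becomes $O(\sqrt m\log^3(mKM/\varepsilon'))$.

## 3 Smoothing by a Monge–Ampère flow

Let $F:\mathbb R^m\to\mathbb R$ be smooth, with bounded derivatives of every order at least two, and let
$$\alpha I\preceq D^2F\preceq\beta I,\qquad \|\nabla F(p)-\alpha p\|\le4\quad\text{for all }p,\tag{3}$$
where $\alpha>0$. Fix $w_0>0$ and $\ell\ge1$, and define the *temperature* $w(s)=w_0e^s$. For a positive definite matrix $\Theta$, consider
$$\partial_s\varphi=\frac w2\Big[\log\det\Big(\Theta+\frac{D^2\varphi}{w}\Big)-\log\det\Theta\Big],\qquad \varphi(0,\cdot)=F.\tag{4}$$
Write $\varphi^\Theta=\varphi(\ell,\cdot)$. Where the curvature is small relative to $w\Theta$, equation (4) is close to a heat equation. Where it is large, (4) is close to the affine-invariant Monge–Ampère flow.

We call $\Theta$ *admissible* if
$$w_0\Theta\preceq\alpha I,\qquad w_0e^\ell\,\Theta\succeq\beta I.$$
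The temperature then passes through every scale of curvature.

**Theorem 3.1 (Properties of the smoothing)** *The function $\varphi^\Theta$ is well defined and depends smoothly on $\Theta$. Let $G=D^2\varphi^\Theta$.*

*(i) $\varphi^\Theta$ satisfies (3), and $0\le\varphi^\Theta-F\le\frac12\ell\beta\operatorname{tr}\Theta^{-1}$.*

*If $\Theta$ is admissible, the following hold at every point, for all $v$ and all symmetric $Z,Y$.*

*(ii) $|D^3\varphi^\Theta[v,Z]|\le36\,G[v]^{1/2}\operatorname{tr}(ZGZ\Theta)^{1/2}$.*

*(iii) The derivative $\psi$ of $\varphi^\Theta$ with respect to $\Theta$ in the direction $Y$ satisfies*
$$|\nabla\psi^Tv|\le13\,\ell\;G[v]^{1/2}\operatorname{tr}\big(\Theta^{-1}Y\Theta^{-1}G\Theta^{-1}Y\big)^{1/2}.$$

Both (ii) and (iii) have the form $|a|\le\sqrt{bc}$ with $a,b,c$ linear in $\varphi$. By the Cauchy–Schwarz inequality they hold, with the same constants, for every nonnegative combination of such smoothings that share $\Theta$. They also keep their form under an affine change of variables, with $\Theta$ transforming as a quadratic form.

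### 3.1 The flow

Along the flow put
$$G=D^2\varphi,\quad g=\Theta+G/w,\quad T_i=\partial_ig,\quad \Gamma_{ij}=\operatorname{tr}(g^{-1}T_ig^{-1}T_j),\quad \Box=\partial_s-\tfrac12\sum_{a,b}g^{ab}\partial_a\partial_b ,$$
where $(g^{ab})=g^{-1}$. The tensor $T=D^3\varphi/w$ is fully symmetric, so $\Gamma=\sum g^{ab}T_ag^{-1}T_b\succeq0$. Differentiating (4) gives
$$\Box\nabla\varphi=0,\qquad \Box G=-\tfrac w2\Gamma.\tag{5}$$

We use the following standard consequence of the Evans–Krylov and Schauder estimates ([10, chapter 6], [11]). Let $\Phi(s,p,X)$ be smooth, concave and uniformly elliptic in the symmetric matrix $X$. Suppose that its derivatives in $(p,X)$ of every positive order are bounded, and that $\Phi(s,p,0)$ is bounded, uniformly for $s\in[0,\ell]$. Then $\partial_s\chi=\Phi(s,p,D^2\chi)$, $\chi(0,\cdot)=0$, has a unique bounded smooth solution on $[0,\ell]\times\mathbb R^m$, and all its spatial derivatives are bounded. By the implicit function theorem in Hölder spaces, the solution depends smoothly on parameters of $\Phi$.

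**Proof of existence and of (i).** The right side of (4) is the trace of the scalar function $\frac w2\log(1+\lambda/w)$ applied to $\Theta^{-1/2}G\Theta^{-1/2}$. Keep this function on an interval that covers all $0\preceq G\preceq2\beta I$. Extend it to a smooth concave function that is affine, with positive slope, outside a larger interval. The quoted result, with $\chi=\varphi-F$, solves the modified equation.

As long as $\frac\alpha2I\preceq G\preceq2\beta I$, this solution satisfies (4). By (5), $\Box G\preceq0$. Since $G^{-1}\succeq(wg)^{-1}$, we also have
$$\Box G^{-1}=G^{-1}\Big(\tfrac w2\Gamma-w^2\sum g^{ab}T_aG^{-1}T_b\Big)G^{-1}\preceq-\tfrac w2G^{-1}\Gamma G^{-1}\preceq0.$$
The maximum principle for bounded functions gives $\alpha I\preceq G\preceq\beta I$. The Hessian is uniformly continuous in $s$, so these bounds, and equation (4), persist up to time $\ell$.

Next, $\Box(\nabla\varphi-\alpha p)=0$, so the second bound in (3) is preserved. Finally, $0\le\partial_s\varphi\le\frac12\operatorname{tr}(\Theta^{-1}G)$, which bounds $\varphi^\Theta-F$. ∎

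For the rest of this section $\Theta$ is admissible, and we choose coordinates in which $\Theta=I$. Then $w_0I\preceq G\preceq w_0e^\ell I$. Put $J=I-g^{-1}$. We have
$$0\preceq J\preceq I,\qquad J\succeq\tfrac14I\ \text{ for }s\le1,\qquad g\preceq2I\ \text{ at }s=\ell.\tag{6}$$
From (5), $\Box g=-\frac12\Gamma-(g-I)$. Hence $\Box g^{-1}=-\frac12g^{-1}\Gamma g^{-1}+J-J^2$, and therefore
$$\Box(wJ)\succeq wJ^2\succeq0.\tag{7}$$
Differentiating (5) once more gives
$$\Box T_{ijk}=-T_{ijk}+\operatorname{tr}(g^{-1}T_ig^{-1}T_jg^{-1}T_k)-\tfrac12\sum_{\rm cyc}\operatorname{tr}\big(g^{-1}T_i\,g^{-1}\partial_jT_k\big),\tag{8}$$
where the sum runs over the three cyclic permutations of $(i,j,k)$.

### 3.2 A moving frame

Fix $(s_0,p_0)$. Let $X_\tau$, $0\le\tau\le s_0$, be the diffusion from $p_0$ with no drift and covariance rate $g^{-1}$. All fields are evaluated at $(s_0-\tau,X_\tau)$. The Itô drift of a field $U$ is then $-\Box U$, and $dw=-w\,d\tau$.

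Let the matrix $E$ start from $g^{-1/2}$ and solve the linear equation
$$dE=-\tfrac12g^{-1}\sum_aT_aE\,dX^a+g^{-1}\big(\tfrac18\Gamma-\tfrac12(g-I)\big)E\,d\tau .$$
The martingale part of $E^TgE$ vanishes. Its drift is
$$E^T\big[(\tfrac12\Gamma+g-I)+(\tfrac14\Gamma-(g-I))+\tfrac14\Gamma-\Gamma\big]E=0.$$
The four terms come from $dg$, the drift of $E$, the covariation of $E$ with itself, and its covariation with $g$. Thus $E^TgE=I$ at all times, and $W=\int E^{-1}dX$ is a Brownian motion.

Let $\hat T$ be the tensor $T$ evaluated on the columns of $E$, and let $\hat T_c$ be its matrix slices. Put
$$\hat\Gamma=E^T\Gamma E=\sum_c\hat T_c^2,\qquad H=E^T(g-I)E,\qquad b=\tfrac18\hat\Gamma-\tfrac12H .$$
The matrix $H$ has the same eigenvalues as $J$, and
$$E^{-1}dE=-\tfrac12\sum_c\hat T_c\,dW^c+b\,d\tau.$$
For a vector $v$ write $\hat T[v]=\sum_cv_c\hat T_c$. Then $\|\hat T[v]\|^2=\hat\Gamma[v]$. All coefficients are bounded, so the local martingales below are martingales.

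**Lemma 3.2 (Drifts)** *For a constant vector $v$, let $V=\hat T[v]$. Then*
$$\operatorname{drift}V=V-\tfrac14\sum_c\hat T_cV\hat T_c+\hat T[bv]+bV+Vb,\tag{9}$$
$$\operatorname{drift}(wH)\preceq w\big(-\tfrac14\hat\Gamma+bH+Hb\big).\tag{10}$$

**Proof.** The drift of $\hat T_{ijk}$ has four contributions.

- The first is $-\Box T$, given by (8).
- The covariations of $T$ with the three frame vectors cancel the cyclic sum in $-\Box T$.
- Each of the three pairs of frame vectors contributes $\frac14\operatorname{tr}(\hat T_i\hat T_j\hat T_k)$.
- The drift $b$ acts on each of the three indices.

The cubic terms add up to $-\frac14\operatorname{tr}(\hat T_i\hat T_j\hat T_k)$. By symmetry, $\operatorname{tr}(V\hat T_j\hat T_k)=\sum_c(\hat T_cV\hat T_c)_{jk}$, and (9) follows.

Since $wH=E^TGE$, equation (5) and Itô's formula give the drift
$$w\Big(\tfrac12\hat\Gamma-\hat\Gamma+\tfrac14\sum_c\hat T_cH\hat T_c+bH+Hb\Big).$$
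Now use $H\preceq I$. ∎

**Lemma 3.3 (Calabi estimate)** *At all times $s\ge1$, $\Gamma\preceq12g$.*

**Proof.** Let $s_0\ge1$, and let $v$ be a constant unit vector. By (9), the drift of $\|V\|^2=\hat\Gamma[v]$ is at least
$$2\|V\|^2-\tfrac12\sum_c\operatorname{tr}(V\hat T_cV\hat T_c)+\tfrac14\|\hat\Gamma v\|^2-\langle\hat\Gamma v,Hv\rangle+\tfrac12\operatorname{tr}(V^2\hat\Gamma)-2\operatorname{tr}(V^2H).$$
We have $\sum_c\operatorname{tr}(V\hat T_cV\hat T_c)\le\sum_c\|V\hat T_c\|^2=\operatorname{tr}(V^2\hat\Gamma)$, and $0\preceq H\preceq I$. The drift is therefore at least
$$\tfrac14\|\hat\Gamma v\|^2-\|\hat\Gamma v\|\ge\tfrac18\|\hat\Gamma v\|^2-2.$$
So $y(\tau)=\mathbb E\,\hat\Gamma[v]$ satisfies $y'\ge y^2/8-2$. If $y(0)>12$, then $y'\ge y^2/9$ throughout, and $y$ becomes infinite before $\tau=3/4$. This is impossible, because $y$ is bounded on $[0,s_0]$. ∎

### 3.3 The third derivative

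We now let the test vector and the test matrix move, according to
$$\dot v=-bv,\qquad \dot S=-(HS+SH),$$
with $S$ symmetric. The first equation makes $Ev$ driftless. The second removes the part of $S$ that lies in directions whose curvature has reached the temperature. We still write $V=\hat T[v]$.

Put $\mathcal A=wH[v]=G[Ev]$. By (10), its drift is at most $-\frac w4\|V\|^2$. Hence, for $\tau\le s_0$,
$$\mathbb E\mathcal A_\tau+\tfrac14\mathbb E\int_0^\tau w\|V\|^2\le\mathcal A_0.\tag{11}$$

**Lemma 3.4 (Third derivative along the flow)** *At all times $s\ge1$,*
$$|D^3\varphi[v,Z]|\le25\,G[v]^{1/2}\operatorname{tr}(ZGZg)^{1/2}.$$

**Proof.** Run the process up to $\tau_1=s_0-1$, so that $\hat\Gamma\preceq12I$ throughout. Put
$$\mathcal C=w\operatorname{tr}(S^2H),\qquad a^2=\operatorname{tr}(S^2\hat\Gamma),\qquad N=\tfrac18a^2+\tfrac32\|HS\|^2.$$
By (10) and the equation for $S$,
$$w^{-1}\operatorname{drift}\mathcal C\le-\tfrac14a^2+\tfrac14\langle\hat\Gamma S,HS\rangle-\|HS\|^2-2\|HS\|^2-2\operatorname{tr}(SHSH).$$
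The last trace is nonnegative. Also $\|\hat\Gamma S\|\le\sqrt{12}\,a$, so $\frac14\langle\hat\Gamma S,HS\rangle\le\frac18a^2+\frac32\|HS\|^2$. Thus the right side is at most $-N$, and
$$\mathbb E\,\mathcal C_{\tau_1}+\mathbb E\int_0^{\tau_1}wN\le\mathcal C_0.\tag{12}$$

By (9), the drift of $w\langle V,S\rangle$ is $w\langle V,\Xi\rangle$, where
$$\Xi=-\tfrac14\sum_c\hat T_cS\hat T_c+\tfrac18(\hat\Gamma S+S\hat\Gamma)-\tfrac32(HS+SH).$$
The row of matrices $(\hat T_1\ \cdots\ \hat T_m)$ has operator norm at most $\sqrt{12}$, and $\sum_c\|S\hat T_c\|^2=a^2$. It follows that $\|\sum_c\hat T_cS\hat T_c\|\le\sqrt{12}\,a$. Therefore
$$\|\Xi\|\le\sqrt3\,a+3\|HS\|\le\sqrt{30N}.$$
By (11), (12) and the Cauchy–Schwarz inequality, the integrated drift is at most $2\sqrt{30}\sqrt{\mathcal A_0\mathcal C_0}$ in absolute expectation.

At time $\tau_1$ we have $H\succeq\frac14I$ by (6), so
$$|w\langle V,S\rangle|\le\sqrt{12}\,w\|v\|\|S\|\le4\sqrt{12}\sqrt{\mathcal A\,\mathcal C}.$$
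Taking expectations and adding the two bounds gives $|w\langle V,S\rangle|\le25\sqrt{\mathcal A_0\mathcal C_0}$ at $\tau=0$. This is the claim for the vector $Ev$ and the matrix $Z=ESE^T$, both of which are arbitrary. ∎

Since $g\preceq2I$ at time $\ell$, part (ii) of theorem 3.1 follows.

### 3.4 Dependence on the metric

**Proof of (iii).** Let $\psi$ denote the derivative at all times. Differentiating (4) in $\Theta$ gives $\Box\psi=-\frac w2\operatorname{tr}(JY)$, with $\psi(0,\cdot)=0$. Hence
$$\Box\,\partial_i\psi=-\tfrac12\operatorname{tr}\big(g^{-1}T_ig^{-1}D^2\psi\big)-\tfrac w2\operatorname{tr}\big(g^{-1}T_ig^{-1}Y\big).$$
Take $s_0=\ell$, and let $\tilde v=Ev$ with $v$ moving as in section 3.3. Then $d\tilde v=-\frac12g^{-1}\sum_aT_a\tilde v\,dX^a$. In the drift of $\nabla\psi^T\tilde v$, the covariation of $\nabla\psi$ with $\tilde v$ cancels the term containing $D^2\psi$. Consequently
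$$\nabla\psi(\ell,p_0)^T\tilde v_0=-\tfrac12\,\mathbb E\int_0^\ell D^3\varphi\big[\tilde v,\;g^{-1}Yg^{-1}\big]\,d\tau .\tag{13}$$

Put $\mathcal D=w\operatorname{tr}(YJY)$ and $\mathcal D^*=\operatorname{tr}(YG(\ell,p_0)Y)$. By (7) and $wJ\preceq G$, we have $\mathbb E\mathcal D_\tau\le\mathcal D_0\le\mathcal D^*$.

For $s\ge1$, use lemma 3.4 together with $g^{-1}Gg^{-1}\preceq wJ$ and $g^{-1}\preceq I$. The integrand in (13) is at most $25\sqrt{\mathcal A\mathcal D}$ in absolute value. For $s\le1$, it is at most $w\|V\|\|Y\|\le2\sqrt{w\|V\|^2\,\mathcal D}$, by (6).

Now (11) bounds the absolute value of (13) by
$$\tfrac12\big(25(\ell-1)+4\big)\sqrt{\mathcal A_0\mathcal D^*}\le13\ell\sqrt{\mathcal A_0\mathcal D^*}.$$
This is (iii) for $\Theta=I$. ∎

## 4 The coordination method

Suppose that processor $i$ holds a function $F_{[i]}$ as in section 3, with common constants $0<\alpha\le1\le\beta$. Given $0<\delta\le1$, we seek a point at which $F=\frac1K\sum_iF_{[i]}$ has gradient of norm at most $\delta$. Put
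$$L=\log\frac{3m\beta}{\alpha\delta}.$$

### 4.1 Derivation

All processors use the same $w_0$ and $\ell$. From now on $\varphi^\Theta$ denotes the average $\frac1K\sum_i\varphi_{[i]}^\Theta$ of their smoothings. It satisfies all three parts of theorem 3.1.

A *state* is a triple $(p,P,t)$, with $p\in\mathbb R^m$, $P$ an invertible matrix and $t>0$. Its metric is
$$\Theta=\kappa\,(PP^T)^{-1},$$
where $\kappa\ge1$ is a fixed parameter. Its residuals are
$$r_1=tP^T\,\mathbb E\nabla\varphi^\Theta(p+P\xi),\qquad r_2=tP^T\,\mathbb ED^2\varphi^\Theta(p+P\xi)\,P-I.\tag{14}$$
For fixed $\Theta$, they vanish at stationary points of $t\,\mathbb E\varphi^\Theta(p+P\xi)-\log|\det P|$.

Steps $z=(u,S)$, with $S$ symmetric, and residuals are measured in the dual pair of norms
$$\|z\|_\kappa^2=\kappa^{-1}\|u\|^2+\|S\|^2,\qquad \|(r_1,r_2)\|_*^2=\kappa\|r_1\|^2+\|r_2\|^2.$$
Let $\rho=\|(r_1,r_2)\|_*$. If $\rho\le\frac12$, then theorem 3.1(i) gives
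$$\tfrac12t\alpha I\preceq(PP^T)^{-1}\preceq2t\beta I.\tag{15}$$

Fix a state and a step $z=(u,S)$ with $\|S\|\le1/100$. For $0\le\theta\le1$, put $U=I+\theta S$ and consider the state $(p+\theta Pu,\,PU,\,t)$. Let $\Theta_\theta$ be its metric and $\rho_\theta$ its residual norm. Put
$$h_\theta(y)=t\varphi^{\Theta_\theta}(p+Py),\qquad y_\theta=\theta u+U\xi.$$
Define a linear functional of $z'=(u',S')$ by
$$R_\theta[z']=\mathbb E\,\nabla h_\theta(y_\theta)^T(u'+S'\xi)-\operatorname{tr}(U^{-1}S').$$

**Lemma 4.1 (Conditioning)** *We have $R_0=(r_1,r_2)$ and $\rho_\theta\le(1+\|S\|)\|R_\theta\|_*$. There are absolute constants $0<c_0\le1\le C_0$ with the following property. If $\Theta_\theta$ is admissible and $\|R_\theta\|_*\le\frac14$, then*
$$\tfrac{d}{d\theta}R_\theta[z']=\mathcal Q(z,z')+\mathcal E(z'),$$
*where $\mathcal Q$ is a symmetric bilinear form and*
$$c_0\|z'\|_\kappa^2\le\mathcal Q(z',z')\le C_0\kappa\|z'\|_\kappa^2,\qquad |\mathcal E(z')|\le\frac{C_0\ell}{\sqrt\kappa}\sqrt{\mathcal Q(z,z)\,\mathcal Q(z',z')}.$$

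**Proof.** Write $G=D^2h_\theta(y_\theta)$ and $\bar G=\mathbb EG$. The residuals of the state with index $\theta$ are $U\,\mathbb E\nabla h_\theta(y_\theta)$ and $U\bar GU-I$. By Gaussian integration by parts, the two components of $R_\theta$ are
$$\mathbb E\nabla h_\theta(y_\theta)\qquad\text{and}\qquad\operatorname{sym}\big(U^{-1}(U\bar GU-I)\big).$$
On symmetric matrices, the map $X\mapsto\operatorname{sym}(U^{-1}X)$ is self-adjoint with eigenvalues at least $1/(1+\|S\|)$. This proves the first two claims. It also shows that $\frac12I\preceq\bar G\preceq2I$ when $\|R_\theta\|_*\le\frac14$.

Differentiating $R_\theta$ gives
$$\mathcal Q(z,z')=\mathbb E\,(u+S\xi)^TG(u'+S'\xi)+\operatorname{tr}(U^{-1}SU^{-1}S'),$$
$$\mathcal E(z')=\mathbb E\,\nabla(\partial_\theta h_\theta)(y_\theta)^T(u'+S'\xi).$$
In the variable $y$, the metric is $\kappa U^{-2}$.

Put $q=\mathbb E\,G[S'\xi]$. Integration by parts, followed by theorem 3.1(ii), gives
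$$q=\operatorname{tr}(S'\bar GS')+\mathbb E\,D^3h_\theta\big[S'\xi,\operatorname{sym}(US')\big]\le2\|S'\|^2+O(\sqrt\kappa)\,\sqrt q\,\|S'\|.$$
Hence $q=O(\kappa)\|S'\|^2$. With $\bar G\preceq2I$, this proves the upper bound on $\mathcal Q$.

For the lower bound, note that
$$\mathcal Q(z',z')\ge\mathbb E\,G[u'+S'\xi]+\tfrac12\|S'\|^2,\qquad \tfrac12\|u'\|^2\le\bar G[u']\le2\,\mathbb E\,G[u'+S'\xi]+2q.$$
Together these give $\|z'\|_\kappa^2=O(\mathcal Q(z',z'))$.

Finally, the derivative of the metric is $Y=-2\kappa U^{-3}S$. Theorem 3.1(iii) and the Cauchy–Schwarz inequality give
$$|\mathcal E(z')|\le O(\ell/\sqrt\kappa)\,\big(\mathbb E\,G[u'+S'\xi]\big)^{1/2}\|S\|.$$
Since $\|S\|^2\le2\mathcal Q(z,z)$, the last claim follows. ∎

### 4.2 The algorithm

We choose $\kappa$ so that the effect $\mathcal E$ of changing the metric is dominated by $\mathcal Q$. The parameters are
$$\kappa=4C_0^2\ell^2,\qquad\gamma=\frac1{100C_0\kappa},\qquad\rho_0=\frac{c_0}{16},\qquad\omega=\frac{c_0\gamma}8,\qquad\eta=\frac{\omega\rho_0}{4\sqrt m},$$
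$$t_0=\frac{\alpha\rho_0^2}{64\kappa},\qquad t_1=\frac{18m\beta^2}{\alpha\delta^2},\qquad w_0=\frac{\alpha}{4\kappa t_1\beta}.$$
Take $\ell=C_1L$, where the absolute constant $C_1$ is large enough that
$$e^\ell\ge16(\beta/\alpha)^2\,t_1/t_0.$$
This is possible because the right side is $O(\ell^2m\beta^4/(\alpha^4\delta^2))$. With these choices, every $\Theta$ such that
$$\tfrac14\kappa t\alpha I\preceq\Theta\preceq4\kappa t\beta I\quad\text{for some }t\in[t_0,t_1]\tag{16}$$
is admissible.

(0) Set $p=0$, $t=t_0$ and $P=(\alpha t_0)^{-1/2}I$.

(1) Compute in parallel, for $i=1,\dots,K$ and $\Theta=\kappa(PP^T)^{-1}$,
$$\mathbb E\nabla\varphi_{[i]}^\Theta(p+P\xi)\qquad\text{and}\qquad\mathbb ED^2\varphi_{[i]}^\Theta(p+P\xi).$$
Round the entries, keeping the matrix symmetric.

(2) Add these quantities over $i$. From their averages form approximations $\hat r_1,\hat r_2$ to the residuals (14).

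(3) Update
$$p\leftarrow p-\gamma\kappa P\hat r_1,\qquad P\leftarrow P(I-\gamma\hat r_2),\qquad t\leftarrow(1+\eta)t.$$

(4) If $t\ge t_1$, stop. Otherwise go to (1).

Every processor performs step (3) on the same data, so the state is never transmitted. The rounding is required to satisfy
$$\|(\hat r_1,\hat r_2)-(r_1,r_2)\|_*\le e_0:=\omega\rho_0/8.\tag{17}$$

### 4.3 Convergence of the algorithm

**Lemma 4.2 (Invariant)** *Every state of the algorithm satisfies $\rho\le\rho_0$.*

**Proof.** At the start, let $a=(\alpha t_0)^{-1/2}$ and $\chi=\nabla\varphi^\Theta(a\xi)-\alpha a\xi$, so that $\|\chi\|\le4$. Then $r_1=t_0a\,\mathbb E\chi$ and $r_2=t_0a\,\mathbb E\chi\xi^T$. By Bessel's inequality, both have norm at most $4t_0a$. Hence $\rho\le8\sqrt\kappa\,t_0a=\rho_0$.

Now suppose that $\rho\le\rho_0$ and $t<t_1$. Put $\hat R=(\hat r_1,\hat r_2)$. The step is $z=-\gamma(\kappa\hat r_1,\hat r_2)$, so
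$$\|S\|\le\|z\|_\kappa=\gamma\|\hat R\|_*\le2\gamma\rho_0=\omega.$$
By (15), all the metrics $\Theta_\theta$ satisfy (16), and so they are admissible.

As long as $\|R_\theta\|_*\le\frac14$, lemma 4.1 applies. Write $\dot R_\theta=dR_\theta/d\theta$ and $n_\theta=\mathcal Q(z,z)$. Our choice of $\kappa$ gives
$$\dot R_\theta[z]\ge\tfrac12n_\theta,\qquad \|\dot R_\theta\|_*^2\le\tfrac94C_0\kappa\,n_\theta,\qquad n_\theta\ge c_0\gamma^2\|\hat R\|_*^2.$$
In the inner product of $\|\cdot\|_*$, the product of $\hat R$ and $\dot R_\theta$ equals $-\dot R_\theta[z]/\gamma$. Therefore
$$\|\hat R+R_\theta-R_0\|_*^2\le\|\hat R\|_*^2-\Big(\frac1\gamma-\frac94C_0\kappa\Big)\int_0^\theta n\;\le\;\Big(1-\frac{\theta c_0\gamma}2\Big)\|\hat R\|_*^2.$$
In particular $\|R_\theta\|_*\le\rho_0+2e_0<\frac14$. By continuity, the estimate holds on all of $[0,1]$. At $\theta=1$ we obtain
$$\rho_{\theta=1}\le(1+\omega)\big[(1-2\omega)(\rho_0+e_0)+e_0\big]\le(1-\omega)\rho_0+2e_0=\big(1-\tfrac34\omega\big)\rho_0.$$

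The update of $t$ multiplies both residuals by $1+\eta$ and adds $\eta I$ to the second. It therefore increases their norm by at most $2\eta\sqrt m=\omega\rho_0/2$. ∎

**Theorem 4.3 (Convergence)** *The algorithm stops after $O(\sqrt m\,L^3)$ rounds, at a point with $\|\nabla F(p)\|\le\delta$. It suffices to send $O(L)$ bits per entry.*

**Proof.** The number of rounds is $O(\eta^{-1}\log(t_1/t_0))=O(\kappa\sqrt m\,L)=O(\sqrt m\,L^3)$.

At termination $t\ge t_1$, so $\nu:=\beta\sqrt{2m/(t\alpha)}\le\delta/3$. Lemma 4.2 and (15) give
$$\|\mathbb E\nabla\varphi^\Theta(p+P\xi)\|\le\sqrt{2\beta/t}\le\nu,$$
$$\|\nabla\varphi^\Theta(p)-\mathbb E\nabla\varphi^\Theta(p+P\xi)\|\le\beta\|P\|\le\nu.$$
By theorem 3.1(i), the function $\varphi^\Theta-F$ lies between $0$ and $\ell\beta m/(\kappa t\alpha)\le\beta m/(t\alpha)$. Its Hessian is at most $\beta I$. A nonnegative function with this Hessian bound has squared gradient norm at most $2\beta$ times its value. Hence $\|\nabla\varphi^\Theta(p)-\nabla F(p)\|\le\nu$. Adding the three estimates gives $\|\nabla F(p)\|\le\delta$.

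Throughout the algorithm, $t$, $1/t$ and $\|P\|$ are at most $e^{O(L)}$. So an entrywise precision of $e^{-O(L)}$ ensures (17). The Hessian entries are at most $\beta$ in absolute value. By (3) and (15), $\alpha\|p\|\le4+\sqrt{2\beta/t_0}$, so each transmitted gradient has norm at most $8+\sqrt{2\beta/t_0}=e^{O(L)}$. ∎

## 5 Application to the block-angular problem

We apply theorem 4.3 to a regularized dual of (**CBA**). Each block then recovers its primal point locally.

**Proof of theorem 2.1.** Scale the data so that $M=1$. Give block $i$ a slack vector $\sigma_{[i]}\ge0$ with $\|\sigma_{[i]}\|\le2$, and put
$$z_{[i]}=D_{[i]}x_{[i]}+\sigma_{[i]}-d/K.$$
Then $\|z_{[i]}\|\le4$. By (2), the total slack of an optimal solution $x^*$ has norm at most $2K$. Dividing it equally among the blocks gives vectors $z^*_{[i]}$ with $\sum_iz^*_{[i]}=0$.

Define
$$q_{[i]}(p)=\max_{x_{[i]},\,\sigma_{[i]}}\big(-f_{[i]}(x_{[i]})-p^Tz_{[i]}\big),\qquad F_{[i]}(p)=\mathbb E\,q_{[i]}(p+\mu\xi)+\frac\alpha2\|p\|^2,$$
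with
$$\alpha=\frac{\varepsilon^2}3,\qquad\mu=\frac{\varepsilon}{8\sqrt m},\qquad\delta=\frac{\alpha\varepsilon}8.$$
Each $q_{[i]}$ is convex and 4-Lipschitz, and is known to processor $i$. So $F_{[i]}$ satisfies the assumptions of section 3 with $\beta=\alpha+4/\mu$, and $L=O(\log(m/\varepsilon))$. Within the stated bounds on rounds and bits, theorem 4.3 gives every processor the same point $p$ with $\|\nabla F(p)\|\le\delta$.

Processor $i$ now selects, measurably in $\xi$, a maximizer in the definition of $q_{[i]}(p+\mu\xi)$. Let $\bar x_{[i]}$, $\bar\sigma_{[i]}$ and $\bar z_{[i]}$ be the corresponding expectations. By convexity, $\bar x_{[i]}\in\mathcal B_{[i]}$. With $\bar z=\frac1K\sum_i\bar z_{[i]}$ we have
$$\nabla F(p)=\alpha p-\bar z.\tag{18}$$

Compare each maximizer with block $i$ of the optimal solution, and average over $\xi$ and $i$. Jensen's inequality gives
$$\frac1K\sum_if_{[i]}(\bar x_{[i]})+p^T\bar z\le\frac{f^*}K+4\mu\sqrt m.$$
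By (18), $p^T\bar z\ge(\|\bar z\|^2-4\delta)/\alpha$. Hence
$$\frac1K\sum_if_{[i]}(\bar x_{[i]})+\frac{\|\bar z\|^2}\alpha\le\frac{f^*}K+\varepsilon.$$
This proves the bound on the objective. Since $|f_{[i]}|\le1$, it also gives $\|\bar z\|^2\le3\alpha=\varepsilon^2$. Finally, $\sum_iD_{[i]}\bar x_{[i]}-d\le K\bar z$ componentwise, which proves the bound on the coupling constraints. ∎

The same method applies when the processors share a variable instead of a resource.

**Corollary 5.1 (Sums of convex functions)** *Let processor $i$ hold a convex 1-Lipschitz function $q_{[i]}$ on $\mathbb R^m$, let $q=\frac1K\sum_iq_{[i]}$, and let $0<\varepsilon\le1/2$. With unrestricted local computation, and with the rounds and messages of theorem 2.1, the processors can find $p\in\mathbb R^m$ such that*
$$q(p)\le\min_{\|p'\|\le1}q(p')+\varepsilon.$$

**Proof.** Define $F_{[i]}$ as above, with $\mu=\varepsilon/(3\sqrt m)$ and $\alpha=\delta=\varepsilon/3$. For $\|p'\|\le1$, strong convexity gives
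$$q(p)\le F(p)\le F(p')+\frac{\delta^2}{2\alpha}\le q(p')+\mu\sqrt m+\frac\alpha2+\frac{\delta^2}{2\alpha}\le q(p')+\varepsilon.\qquad∎$$

## Conclusions

Convex block-angular problems with compact blocks can be solved to accuracy $\varepsilon$, relative to the data bound, in $O(\sqrt m\log^3(m/\varepsilon))$ fork–join rounds. The coordination consists only of sums, and the count does not depend on the number of blocks. The reason is that each block can smooth its own dual function so as to satisfy an inequality that survives addition.

We do not prove a matching lower bound, and we report no computations. Step (1) requires a block to solve equation (4) in $m$ variables. It remains open whether the same number of rounds can be achieved with polynomial work in each block.
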